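\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dm}{d_{\min}}
\newcommand{\Cov}{\mathrm{Cov}}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1:} }{\hfill$\blacksquare$\par\smallskip}

\begin{document}

\title{Error bursts of ML sequence detection in ISI channels with
Gauss-Markov noise: logarithmic growth and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Viterbi detector for an inter-symbol interference (ISI) channel
with data dependent Gauss-Markov noise is usually analyzed by listing
short error events or, when the autoregressive noise filter does not
depend on the data, by a flowgraph. We ask whether the error bursts
of the detector do remain short as the SNR grows.

We consider linear ISI, equiprobable binary inputs and noise filters
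that are stable uniformly in the data. The mean burst length is
bounded if the filter is fixed, and is always
$O(\log \mathrm{SNR})$. Logarithmic growth occurs on the dicode
channel with unit variance first order noise whenever neighboring
samples are positively correlated, and more strongly so across
transitions. For this channel we find the burst length up to an
additive constant and the bit error rate up to a constant factor. For
the PR4 channel with rational noise parameters, a fixed (large)
trellis and noise arbitrarily close to white, it is undecidable
whether the mean burst length is bounded. It is also undecidable
whether the squared minimum distance is below a fixed rational number.
\end{abstract}

\section{Introduction}
Read channels in data storage suffer from inter-symbol interference
(ISI) and from noise whose variance and correlation depend on the
written pattern. Kavcic and Moura \cite{km} modeled such noise as an
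autoregressive process with data dependent coefficients, for which the
Viterbi algorithm performs maximum likelihood (ML) sequence detection.
The errors of this detector come in bursts. Their length matters for
the design of the outer code, and it determines which error events a
performance analysis must include.

In additive white Gaussian noise (AWGN) the picture is classical. Let
$s$ denote the SNR. The bounds of Forney \cite{forney,forneylb}, whose
convergence was proved by Foschini \cite{foschini}, show that the bit
error rate (BER) has order $s^{-1/2}e^{-s\dm^2/8}$ and that the mean
burst length stays bounded. The minimum distance $\dm$ is given by a
shortest path in a finite graph, and the events of small distance can
be listed by algorithms such as those of \cite{altekar}.

For data dependent Gauss-Markov noise, the bound in \cite{km} is
evaluated by enumerating error events. Kumar, Ramamoorthy and Salapaka
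\cite{krs} (see also \cite{krs13}) replaced the enumeration by a
flowgraph on the product trellis of \cite{biglieri}. They allow the
innovation variance to depend on the data, but their change of
variables needs a fixed autoregressive filter, and they leave the
general model open. This suggests a question about the detector
itself. Is the fixed filter only a convenience of the analysis, or can
a data dependent filter make the typical error burst grow with the
SNR? We have not found this question in the literature.

\noindent\underline{{\it Main Contributions:}} We assume linear ISI,
independent equiprobable bits and a noise filter that is stable
uniformly in the data. Let $\Lambda$ be the mean number of bit errors
in an error event of the Viterbi detector. Our results concern the
actual output of the detector, not only a union bound.
\begin{enumerate}
\item One always has $\Lambda=O(\log s)$, and $\Lambda=O(1)$ if the
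filter is fixed (Theorem~\ref{th:gen}).
\item Consider the dicode channel with unit variance first order noise
whose correlation is $\beta_1$ across a transition and $\beta_0$
elsewhere. For all $0<\beta_0<\beta_1<1$,
\[
\Lambda=\frac{\log s}{\log(1/\beta_0)}+O(1).
\]
No error event attains $\dm$, and the BER does not have Forney's form
(Theorem~\ref{th:dicode}). Thus an arbitrarily weak data dependence
of the filter changes the behavior of a four state detector.
\item For the PR4 channel with a fixed trellis and rational noise
parameters arbitrarily close to those of white noise, no algorithm
decides whether $\Lambda$ is bounded, or compares $\dm^2$ with a fixed
rational threshold (Theorem~\ref{th:pcp} and Corollary~\ref{cor}).
Hence there is no computable length at which an exact search for a
minimum distance event can be stopped.
\end{enumerate}
Undecidability has been shown before for the capacity of finite state
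channels \cite{elkouss} and for threshold problems on matrix products
\cite{bc}. We use the standard matrix encoding of the Post
correspondence problem, which goes back to \cite{paterson}. The new
step is to make a matrix product control the interaction between the
two ends of an error event.

Section~\ref{sec:model} sets up the channel and the detector.
Sections~\ref{sec:gen}, \ref{sec:dicode} and \ref{sec:pcp} prove the
three results in turn, and Section~\ref{sec:concl} concludes. A
Gaussian integral is estimated in the Appendix.

\section{Channel model and Viterbi detector}\label{sec:model}
We write $a_i^j=[a_i\dots a_j]^T$, and $\mathbf 1_i$ for the $i$th unit
vector. Norms are Euclidean or operator norms unless marked otherwise.
Positive constants $c,C,\gamma$ depend only on the channel and may
change from line to line. The notation $f\asymp g$ means
$cg\le f\le Cg$. Asymptotic estimates hold for all large $s$,
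uniformly over block lengths $N\ge s$.

\subsection{Channel Model}
The bits $a_1,\dots,a_N\in\{0,1\}$ are independent and equiprobable,
and all other bits are zero. For $k\in\mathbb Z$ the output is
\begin{align*}
z_k&=\sqrt s\,y_k+n_k,\qquad y_k=\sum_{i=0}^I h_i a_{k-i},\quad h_0\ne0,\\
n_k&=\bar b_k^T n_{k-L}^{k-1}+\sigma_k\xi_k .
\end{align*}
Here $L\ge1$, the $\xi_k$ are independent standard Gaussians, and
$\bar b_k=\bar b(a_{k-I}^k)$ and $\sigma_k=\sigma(a_{k-I}^k)>0$. The
filter is \emph{fixed} if $\bar b$ is constant. The variance may
depend on the data in either case.

We assume that the channel is \emph{stable}: there is $\theta<1$ such
that, for every binary sequence $a$, the response of $n_k$ to $\xi_l$
is at most $C\theta^{k-l}$ in magnitude. It suffices that
$\max\|\bar b\|_1<1$. The noise is the causal solution of the
recursion. The whitening operator
\[
(Tx)_k=(x_k-\bar b_k^Tx_{k-L}^{k-1})/\sigma_k
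\]
is then invertible on $\ell^2(\mathbb Z)$. The noise covariance is
$(T^TT)^{-1}$, and its spectrum lies in an interval $[1/A,A]$ that does
not depend on $a$.

\subsection{Viterbi Detector}
The ML detector minimizes
$\sum_k[\log\sigma_k^2+(T(z-\sqrt s y))_k^2]$ over the trellis with
states $a_{k-I-L+1}^k$. An \emph{error event} is a maximal excursion of
the decoded state from the true state. Its \emph{pattern} $e$ is the
corresponding piece of $a-\hat a$. This is a word over $\{-1,0,1\}$
with nonzero end symbols and without $I+L$ consecutive zeros. Let
$\ell$ be its length and $w$ its Hamming weight, so that
\begin{equation}\label{eq:lw}
w\le\ell\le(I+L)w .
\end{equation}
Let $\delta=h*e$ be the signal difference, and $\nu$ the number of its
nonzero entries.

Let $N\pi(e)$ be the expected number of events with pattern $e$ in the
detector output. The event rate, the BER and the mean burst length are
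\[
P_E=\sum_e\pi(e),\quad P_b=\sum_e w(e)\pi(e),\quad \Lambda=P_b/P_E .
\]
By (\ref{eq:lw}), measuring bursts by $\ell$ instead of $w$ changes
$\Lambda$ by a bounded factor.

\subsection{Distance of an Error Event}
A \emph{pair} $(a,\hat a)$ consists of two bi-infinite binary sequences
that differ by one error event, occupying say $[k,k+\ell-1]$. Hats
mark quantities computed from $\hat a$. The likelihood ratio depends
only on the outputs in a window $W\supseteq[k-L,k+\ell-1+I+L]$. Let
$f,\hat f$ be the two densities of these outputs and
$\Sigma,\hat\Sigma$ their covariances. Put
$\Omega=\int\min(f,\hat f)$ and
\begin{equation}\label{eq:d}
d^2=\max_{0\le\rho\le1}4\rho(1-\rho)\,\delta^TK_\rho^{-1}\delta,
\end{equation}
where $K_\rho=\rho\Sigma+(1-\rho)\hat\Sigma$. This is the classical
separation of two Gaussian laws \cite{ab}, and $d=\|\delta\|$ in unit
variance AWGN. Let $\dm$ be the infimum of $d$ over all pairs.

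The Chernoff parameter $\rho$ is common to the whole event. In
\cite{krs} it is optimized branch by branch. That step does not follow
from the Chernoff inequality, and we do not use it.

We also have
\begin{align}
d^2&=4\max_\rho\min_{x\in\ell^2}F_\rho(x),\label{eq:var}\\
F_\rho(x)&=(1-\rho)\|Tx\|^2+\rho\|\hat T(x+\delta)\|^2.\nonumber
\end{align}
Indeed, the terms that involve coordinates outside $W$ are the same in
the two norms. Minimizing over those coordinates leaves
$(1-\rho)x^T\Sigma^{-1}x+\rho(x+\delta)^T\hat\Sigma^{-1}(x+\delta)$,
whose minimum is $\rho(1-\rho)\delta^TK_\rho^{-1}\delta$. In
particular $d$, like $\Omega$, does not depend on $W$.

\section{Upper Bound on the Burst Length}\label{sec:gen}
We begin with a Gaussian estimate, proved in the Appendix.

\begin{lemma}\label{lem:gauss}
Let two Gaussian laws have means differing by $\sqrt s\,\delta\neq0$ and
covariances with spectra in $[1/A,A]$. Then $d^2\ge\|\delta\|^2/A$ and
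$\Omega\le e^{-sd^2/8}$. If also $1/A\le\|\delta\|\le A$ and
$\Sigma^{-1}-\hat\Sigma^{-1}$ has rank at most $r$, then for $s\ge1$
\[
C^{-r-1}\le\sqrt s\,e^{sd^2/8}\,\Omega\le C^{r+1},
\]
where $C$ depends only on $A$.
\end{lemma}

The entries of $\delta$ take finitely many values, so $d^2\ge c\nu$.
Fix $\nu_0$ such that $\nu>\nu_0$ implies $d^2>\dm^2+1$. When
$\nu\le\nu_0$, the condition on $\|\delta\|$ holds after enlarging $A$.

Let $e^{(k)}$ be the pattern $e$ placed at time $k$, and set
\[
U(e)=\frac1N\sum_{k=1}^{N-\ell+1}\mathbb E\,\Omega(a,a-e^{(k)}).
\]
Here $\Omega$ is read as zero unless $a-e^{(k)}$ is binary, which has
probability $2^{-w}$. The next two lemmas adapt the arguments of
\cite{foschini} and \cite{forneylb}.

\begin{lemma}\label{lem:count}
There are $\lambda>1$ and $s_0$ such that
$\sum_{\nu(e)\le\nu_0}\lambda^\ell2^{-w}<\infty$ and such that, for all
$s\ge s_0$ and $D\ge0$, the pairs with $d^2\ge D$ contribute at most
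$Ce^{-(s-s_0)D/8}$ to $\sum_e\lambda^\ell U(e)$.
\end{lemma}
\begin{pf}
Given the earlier symbols of $e$, at most one value of $e_k$ makes
$\delta_k=0$, because $h_0\ne0$. So for $0<x\le1$ the sum of $x^\nu$
over patterns of length $\ell$ is at most $(1+2x)^\ell$. Choose $x$ and
$\lambda>1$ with $\lambda(1+2x)<2^{1/(I+L)}$. By (\ref{eq:lw}),
$\sum_e\lambda^\ell2^{-w}x^\nu<\infty$, which gives the first claim.
Since $d^2\ge c\nu$, we can choose $s_0$ with
$e^{-s_0d^2/8}\le x^\nu$ for every pair. If $d^2\ge D$, then
$\Omega\le x^\nu e^{-(s-s_0)D/8}$, which gives the second claim.
\end{pf}

\begin{lemma}\label{lem:genie}
For every pattern $e$, we have $\pi(e)\le U(e)$ and
\[
P_E\ge c\,U(e)-Ce^{-s(\dm^2+1)/8},
\]
with constants independent of $e$.
\end{lemma}
\begin{pf}
If the ML path contains the event $e^{(k)}$, then $a-e^{(k)}$ is at
least as likely as $a$, since otherwise removing the event would
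improve the path. Given $a$, this has probability at most $\Omega$.
Hence $\pi(e)\le U(e)$.

Let $\mathcal E_k$ be the event that the decoded sequence gives the
wrong value of $y_k$. The sequences $a$ and $\hat a=a-e^{(k)}$ have
different values of $y_k$, so
$P(\mathcal E_k|a)+P(\mathcal E_k|\hat a)\ge\Omega(a,\hat a)$. The map
$a\mapsto\hat a$ is injective. Averaging over $a$ and $k$ gives
\[
\tfrac12U(e)\le\frac1N\sum_kP(\mathcal E_k)\le\sum_{e'}\nu(e')\pi(e').
\]
Patterns with $\nu\le\nu_0$ contribute at most $\nu_0P_E$ to the last
sum. The others are covered by Lemma~\ref{lem:count} with
$D=\dm^2+1$, since $\nu\le\ell+I\le C\lambda^\ell$.
\end{pf}

\begin{theorem}\label{th:gen}
(a) For every stable channel of Section~\ref{sec:model},
\[
s^{-C}e^{-s\dm^2/8}\le P_E\le P_b\le Ce^{-s\dm^2/8},
\]
and $\Lambda=O(\log s)$.

(b) If the filter is also fixed, then
$P_b\asymp P_E\asymp s^{-1/2}e^{-s\dm^2/8}$ and $\Lambda=O(1)$. The
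distance $\dm$ is attained by an event with at most $4^{I+L}$
branches. For rational $h$, $\bar b$ and $\sigma^2$, the number $\dm^2$
is algebraic and can be computed exactly.
\end{theorem}
\begin{pf}
(a) Lemma~\ref{lem:count} with $D=\dm^2$ gives the upper bound on $P_b$.
For the lower bound we find a nearly optimal event of length
$O(\log s)$.

Take a pair with $d^2\le\dm^2+1/s$. It has $\nu\le\nu_0$. For each
$\rho$, the minimizer in (\ref{eq:var}) is
$-\rho H^{-1}\hat T^T\hat T\delta$, where
$H=(1-\rho)T^TT+\rho\hat T^T\hat T$. The operator $H$ has spectrum in
$[1/A,A]$, and $H_{kl}=0$ for $|k-l|>L$. In the spirit of \cite{dms},
keep only the first $r$ terms of
\[
H^{-1}=A^{-1}\sum_{j\ge0}(\Id-H/A)^j .
\]
This gives a vector $x_\rho$ supported within distance $rL$ of the
support of $\delta$, with
\[
F_\rho(x_\rho)\le\min F_\rho+C(1-A^{-2})^{2r}.
\]
Choose $r=O(\log s)$ so that the last term is at most $1/s$.

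Call a time \emph{active} if it is within $(r+1)L$ of the support of
$\delta$. Every window $[l-L,l]$ on which $x_\rho$ or $\delta$ is not
identically zero consists of active times. The $l$th term of
$F_\rho(x_\rho)$ depends only on the entries in this window and on the
branch of the product trellis at time $l$.

There are fewer than $\nu_0$ gaps between consecutive active
intervals, and in these gaps the two states differ. Delete cycles of
the product trellis inside each gap until it has at most $4^{I+L}$
branches, and delete the corresponding zero entries of $x_\rho$. The
result is again a single error event. Its pattern $e'$ has length
$O(\log s)$, and every $F_\rho(x_\rho)$ is unchanged. By
(\ref{eq:var}) its distance satisfies $d^2\le\dm^2+5/s$.

This bound involves only $O(\log s)$ bits in and around the event.
These bits take their prescribed values with probability at least
$s^{-C}$, and they fit into the block for at least half of the
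positions $k$. Lemma~\ref{lem:gauss}, with rank $O(\log s)$, now gives
$U(e')\ge s^{-C}e^{-s\dm^2/8}$. Lemma~\ref{lem:genie} gives the lower
bound on $P_E$. Finally, by Jensen's inequality,
\[
\lambda^\Lambda\le\frac1{P_E}\sum_e\lambda^{\ell}U(e)\le Cs^C,
\]
so $\Lambda=O(\log s)$.

(b) Use the change of variables $u_k=z_k-\bar b^Tz_{k-L}^{k-1}$ of
\cite{krs}. The $u_k$ are independent under both hypotheses. With
$\tilde\delta_k=\delta_k-\bar b^T\delta_{k-L}^{k-1}$,
\[
d^2=\max_\rho\sum_k
\frac{4\rho(1-\rho)\tilde\delta_k^2}{\rho\sigma_k^2+(1-\rho)\hat\sigma_k^2}.
\]
Each term is nonnegative and depends only on one branch of the product
trellis. Deleting a cycle cannot increase $d$, so $\dm$ is attained by
an event with at most $4^{I+L}$ branches. Thus $\dm^2$ is the least of
finitely many maxima of rational functions of $\rho$. For rational
parameters these maxima are computable algebraic numbers.

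Applying Lemmas~\ref{lem:gauss} and \ref{lem:genie} to a minimizing
event gives $P_E\ge cs^{-1/2}e^{-s\dm^2/8}$. For a pair with
$\nu\le\nu_0$, discard all $u_k$ with $\tilde\delta_k=0$. This does not
change $d$, does not decrease $\Omega$, and leaves at most
$(L+1)\nu_0$ coordinates. So $\Omega\le Cs^{-1/2}e^{-s\dm^2/8}$ by
Lemma~\ref{lem:gauss}. The two parts of Lemma~\ref{lem:count} give the
same bound for $P_b$.
\end{pf}

\section{Growing Bursts on the Dicode Channel}\label{sec:dicode}
Let $t_k=|a_k-a_{k-1}|$ indicate a transition. Fix
$0<\beta_0<\beta_1<1$ and consider
\begin{equation}\label{eq:dicode}
y_k=a_k-a_{k-1},\quad
n_k=\beta_{t_k}n_{k-1}+\sqrt{1-\beta_{t_k}^2}\,\xi_k .
\end{equation}
This channel is stable, has $I=L=1$, and has unit noise variance for
all data. Put
\begin{gather*}
m=\frac{\beta_0+\beta_1}2,\quad \Delta=\frac{\beta_1-\beta_0}2,\quad
\psi(\beta)=\frac{1+\beta^2}{1-\beta^2},\\
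d_*^2=\psi(\beta_0)+\psi(m).
\end{gather*}

\begin{theorem}\label{th:dicode}
For the channel (\ref{eq:dicode}) with $0<\beta_0<\beta_1<1$, we have
$\dm=d_*$, and no pair attains it. With
$\alpha=\log2/\log(1/\beta_0)$ and
$w_*=\lceil\log s/\log(1/\beta_0)\rceil$,
\[
P_b\asymp(\log s)\,s^{-1/2-\alpha}e^{-sd_*^2/8},
\]
and $\sum_e|w(e)-w_*|\,\pi(e)=O(P_E)$. In particular
$\Lambda=w_*+O(1)$.
\end{theorem}

A \emph{run} is a pattern $\pm(1,\dots,1)$. If it occupies
$i,\dots,j-1$, then $w=j-i$ and $\delta=\pm(\mathbf 1_i-\mathbf 1_j)$.
The transition indicators change at $i$ and $j$ only, and they vanish
in between. The pair is a \emph{shift} if $t_i\ne t_j$, that is, if the
error moves a transition from one end of the run to the other. We
show that shifts dominate, and that a shift becomes slightly harder to
detect as it gets longer.

\subsection{Reduction to Runs}
\begin{lemma}\label{lem:runs}
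In the channel (\ref{eq:dicode}), every pair that is not a run of
weight at least two has $d^2\ge d_*^2+\gamma$.
\end{lemma}
\begin{pf}
Let $R(\beta)=(1+\beta)/(1-\beta)$, $R_0=R(\beta_0)$ and
$R_1=R(\beta_1)$, so that $1<R_0<R_1$. With $R=R(\beta)$,
\begin{align*}
\frac{4(x_k-\beta x_{k-1})^2}{1-\beta^2}
={}&R(x_k-x_{k-1})^2+R^{-1}(x_k+x_{k-1})^2\\
&+2(x_k^2-x_{k-1}^2).
\end{align*}
The last term telescopes. Take $\rho=1/2$ in (\ref{eq:var}) and
minimize separately over each $x_k\pm x_{k-1}$. Writing $R=R_{t_k}$ and
$\hat R=R_{\hat t_k}$ in the $k$th term, we get
\begin{equation}\label{eq:edge}
4d^2\ge\sum_k\frac{2R\hat R(\delta_k-\delta_{k-1})^2
+2(\delta_k+\delta_{k-1})^2}{R+\hat R}.
\end{equation}
Set
\[
\mu=\frac{2R_0R_1}{R_0+R_1},\quad \mu'=\frac2{R_0+R_1},\quad
\tau=\frac{R_1-R_0}{R_1+R_0},
\]
and $B=\mu+\mu'+R_0+1/R_0$. Then $\mu'<1<\mu<R_1$ and $B>3$. Also
$\mu\mu'=1-\tau^2$ and $R(m)=(1+\mu)/(1+\mu')$, so
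\[
2\psi(m)=R(m)+\frac1{R(m)}
=\mu+\mu'+\frac{\tau^2}{1+\mu'}+\frac{\tau^2}{1+\mu}.
\]
Together with $2\psi(\beta_0)=R_0+1/R_0$, this gives
\begin{equation}\label{eq:B}
4d_*^2\le2B+3\tau^2 .
\end{equation}

If $|\delta_k|=1$, then $t_k\ne\hat t_k$. If $|\delta_k|=2$, then
$t_k=\hat t_k=1$. If $\delta_k=0$, then $t_k=\hat t_k$. Call a maximal
interval on which $\delta\ne0$ a \emph{cluster}. In (\ref{eq:edge}),
the first index of a cluster contributes at least $\mu+\mu'$, and the
index following the cluster contributes at least $R_0+1/R_0$. So each
cluster contributes at least $B$. An index with
$\delta_{k-1}\delta_k<0$ contributes at least a further $4\mu$.

If there are three or more clusters, then $4d^2\ge3B>2B+3\tau^2$. If
$\delta_{k-1}\delta_k<0$ for some $k$, then $4d^2\ge B+4\mu$. This also
exceeds $2B+3\tau^2$, because
\[
3\mu=3R_0+3R_0\tau>(R_0+1/R_0+\mu')+3\tau^2 .
\]
In both cases (\ref{eq:B}) gives a fixed gap.

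In the remaining case there are at most two clusters and no sign
change within a cluster. The partial sums of $\delta$ lie in
$\{-1,0,1\}$ and end at zero. So the first two nonzero entries of
$\delta$ have opposite signs, and so do the last two. The first and
last clusters are therefore distinct singletons, and the pattern is a
run of weight at least two.
\end{pf}

\subsection{Interaction of the Two Ends of a Run}
We treat a more general noise process, which is needed again in
Section~\ref{sec:pcp}. A \emph{block chain} is a centered Gaussian
sequence divided into consecutive blocks, each with identity
covariance. Each block equals $GX$ plus a nondegenerate Gaussian vector
independent of the past, where $X$ is the previous block. We call the
matrix $G$ the \emph{link} into the block. A block of one sample is a
\emph{single}. The noise in (\ref{eq:dicode}) is a chain of singles
with links $\beta_{t_k}$.

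\begin{lemma}\label{lem:ends}
Let $\delta=\pm(\mathbf 1_i-\mathbf 1_j)$ with $j\ge i+2$. Let the
noise be a block chain in which $i,j$ and their neighbors are singles.
Suppose that each of the links into $i$ and $j$ is $\beta_0$ under one
hypothesis and $\beta_1$ under the other, and that all other links are
the same under both. Let the link into $i+1$ be $\beta_0$, and the link
into $j+1$ be $\beta'\in\{\beta_0,\beta_1\}$. Call the pair a shift if
the true links into $i$ and $j$ differ. Put $g=\Cov(n_i,n_{j-1})$,
assume $|g|\le\beta_0$, and let $c_1=2m\Delta^2/(1-m^2)^2$.
\begin{enumerate}
\item[(i)] For a shift, $d^2\ge d_*^2+c_1g$.
\item[(ii)] For a shift with $\beta'=\beta_0$,
$d^2=d_*^2+c_1g+O(g^2)$ as $g\to0$.
\item[(iii)] If the pair is not a shift, $d^2\ge d_*^2+\gamma$.
\end{enumerate}
The constants depend only on $\beta_0,\beta_1$. For shifts, $d$ is
determined by $g$ and $\beta'$.
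\end{lemma}
\begin{pf}
Let $\varsigma=-1$ for a shift and $\varsigma=1$ otherwise. Give the two
hypotheses weights $\rho$ and $1-\rho$. For a suitable choice of sign in
$\zeta=\pm(2\rho-1)$, the average links into $i$ and $j$ are
\[
p=m+\Delta\zeta,\qquad q=m+\varsigma\Delta\zeta .
\]
The average of their product is $pq+\varsigma(1-\zeta^2)\Delta^2$. Put
$\kappa=\varsigma(1-\zeta^2)\Delta^2g$.

Let $\bar K$ be the covariance of the chain with links $p$ and $q$.
Covariances in a block chain are products of links, so $K_\rho$ and
$\bar K$ differ only in entries whose product contains both of these
links. Precisely,
\[
K_\rho=\bar K+\kappa(\varphi\varphi'^T+\varphi'\varphi^T),
\]
where $\varphi_k=\Cov(n_k,n_{i-1})$ for $k\le i-1$,
$\varphi'_k=\Cov(n_k,n_j)$ for $k\ge j$, and the other entries are zero.
The Markov property gives
\[
\bar K^{-1}\varphi=\frac{\mathbf 1_{i-1}-p\mathbf 1_i}{1-p^2},\qquad
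\bar K^{-1}\varphi'=\frac{\mathbf 1_j-q\mathbf 1_{j-1}}{1-q^2}.
\]
Use the inner product $x^T\bar K^{-1}x'$. Then $\varphi$ and $\varphi'$
are orthogonal, with squared norms $1/(1-p^2)$ and $1/(1-q^2)$. Up to a
common sign, the components of $\delta$ along their unit vectors are
$p/\sqrt{1-p^2}$ and $1/\sqrt{1-q^2}$. Summing the squared innovations
of $\delta$ at $i,i+1,j,j+1$ gives
\[
\delta^T\bar K^{-1}\delta=\frac1{1-p^2}+\frac{\beta_0^2}{1-\beta_0^2}
+\frac1{1-q^2}+\frac{\beta'^2}{1-\beta'^2}.
\]
So the part of $\delta$ orthogonal to $\varphi,\varphi'$ has squared
norm
\[
\chi=\tfrac12(\psi(\beta_0)+\psi(\beta'))\ge\psi(\beta_0).
\]
On the span of $\varphi,\varphi'$, the operator $K_\rho\bar K^{-1}$ is
the $2\times2$ matrix with unit diagonal and off-diagonal entry
$\kappa/\sqrt{(1-p^2)(1-q^2)}$. On the orthogonal complement it is the
identity. Inverting it, we obtain
$d^2=\max_{|\zeta|\le1}\Theta(\zeta,g)$, where
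\begin{equation}\label{eq:theta}
\Theta=(1-\zeta^2)\left[\chi+
\frac{1-p^2q^2-2\kappa p}{(1-p^2)(1-q^2)-\kappa^2}\right].
\end{equation}
The numerator and denominator are positive, because $K_\rho$ is
positive definite. Dropping $\kappa^2$ therefore gives a lower bound.

(i) Drop $\kappa^2$ and take $\zeta=0$.

(ii) Here $\chi=\psi(\beta_0)>1$, and partial fractions give
\[
\frac{\Theta(\zeta,0)}{1-\zeta^2}=\chi-1+
\sum_\pm\frac{1\pm m}{(1\pm m)^2-\Delta^2\zeta^2}.
\]
Since $\Delta<1-m$, it follows that
$\Theta(\zeta,0)\le d_*^2-(\chi-1)\zeta^2$. Uniformly in $\zeta$,
\[
\Theta(\zeta,g)=\Theta(\zeta,0)+c_1g+O(|\zeta g|+g^2).
\]
Maximizing over $\zeta$ gives $d^2\le d_*^2+c_1g+O(g^2)$, and (i) gives
the reverse bound.

(iii) Take $\zeta=m\Delta$, so that $p=q=m(1+\Delta^2)$ and
$\kappa\le\Delta^2\beta_0$. Using $\beta_0=m-\Delta$, we find
\begin{align*}
&m^2(1-p^2)-\beta_0p(1-m^2)\\
&\quad=m\Delta\big[(1-m^2)(1-m\Delta+\Delta^2)-m^3\Delta(2+\Delta^2)\big].
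\end{align*}
This is positive, because $1-m^2>\Delta(1+m)$, $1-m\Delta>m$ and
$(1+m)(m+\Delta^2)\ge m^3(2+\Delta^2)$. With $Z=(1-p^2)(1-m^2)$, we
conclude that
\[
\frac{2\kappa p}{(1-p^2)^2}\le\frac{2\zeta^2}Z .
\]
On the other hand $\psi(p)-\psi(m)=2(p^2-m^2)/Z\ge4\zeta^2/Z$. So the
bracket in (\ref{eq:theta}) is at least $d_*^2+2\zeta^2/(1-m^2)^2$.
Since $\Delta<m$, we have $1-\zeta^2>1-m^4$, and hence
\[
d^2-d_*^2\ge\zeta^2\big(2\psi(m)-d_*^2\big)
=\zeta^2\big(\psi(m)-\psi(\beta_0)\big).
\]
The right side is a positive constant.
\end{pf}

\subsection{Proof of Theorem~\ref{th:dicode}}
For a run of weight $w\ge2$, Lemma~\ref{lem:ends} applies with
$g=\beta_0^{w-1}$. Together with Lemma~\ref{lem:runs}, it shows that
every run has $d^2\ge d_*^2+c\beta_0^w$ and that every other pair has
$d^2\ge d_*^2+\gamma$. By Lemma~\ref{lem:ends}(ii), there are long
shifts with $d\to d_*$. So $\dm=d_*$, and it is not attained.

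A run changes two rows of $T$, so $\Sigma^{-1}-\hat\Sigma^{-1}$ has
rank at most four. Put $V=2^{-w_*}s^{-1/2}e^{-sd_*^2/8}$, and note that
$s\beta_0^{w_*}\asymp1$. By Lemma~\ref{lem:gauss}, a run of weight
$w_*+j$ satisfies
\[
U(e)\le CV2^{-j}\exp(-c\beta_0^{\,j}).
\]
The series $\sum_{j\in\mathbb Z}(1+|j|)2^{-j}\exp(-c\beta_0^j)$
converges. By Lemma~\ref{lem:count}, the patterns that are not runs
contribute an exponentially smaller amount. Therefore
\[
\sum_e(1+|w-w_*|)\,\pi(e)\le CV .
\]

For the lower bound take a run of weight $w_*$ on $i,\dots,j-1$. The
data admit it and satisfy $a_{i-1}\ne a_i=\dots=a_{j+1}$ with
probability $2^{-w_*-3}$. The pair is then a shift with
$\beta'=\beta_0$, so $d^2\le d_*^2+C/s$ by Lemma~\ref{lem:ends}(ii).
Lemmas~\ref{lem:gauss} and \ref{lem:genie} give $P_E\ge cV$.

Thus $P_E\asymp V$ and $\sum_e|w-w_*|\pi(e)=O(P_E)$. The estimate of
$P_b=\Lambda P_E$ follows from $2^{-w_*}\asymp s^{-\alpha}$.
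\hfill$\blacksquare$

\section{Undecidability on the PR4 Channel}\label{sec:pcp}
By Lemma~\ref{lem:ends}, a positive correlation $g$ keeps the distance
of a shift above $d_*$, while a small negative one brings it below. On
the PR4 channel $y_k=a_k-a_{k-2}$, an error can occupy one interleave
while the other carries arbitrary data. We let those data determine
the sign of $g$.

An instance of the Post correspondence problem (PCP) is a list of
pairs $(P_\iota,Q_\iota)$ of words over $\{1,2\}$. A solution is a
nonempty index word $\omega$ for which the concatenations $P_\omega$
and $Q_\omega$ are equal. Solvability is undecidable for lists of
seven pairs \cite{ms}. By repeating a pair, it is undecidable for
lists of eight.

\begin{theorem}\label{th:pcp}
Fix a rational $\epsilon\in(0,1/2]$. There are a number $d_*>0$ with
$d_*^2$ rational, and an algorithm that converts each PCP instance with
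eight pairs into a stable channel with $y_k=a_k-a_{k-2}$, $I=47$,
$L=30$ and rational $\bar b,\sigma^2$, such that
$\|\bar b\|_1\le\epsilon$, $|\sigma-1|\le\epsilon$ and the following
hold.
\begin{enumerate}
\item[(a)] If there is no solution, then $\dm=d_*$ and
$\Lambda\asymp\log s$.
\item[(b)] If there is a solution, then $\dm<d_*$ and $\Lambda=O(1)$.
Moreover $\dm$ is attained, and every event that attains it has weight
at least the length of the shortest solution.
\end{enumerate}
\end{theorem}

\subsection{Construction of the Channel}
\emph{Matrices.} Let $[P]$ be the value of the word $P$ in base three.
The affine map
\[
(X,Y)\mapsto(3^{|P_\iota|}X+[P_\iota],\ 3^{|Q_\iota|}Y+[Q_\iota])
\]
acts on the vector $(1,X,Y,X^2,XY,Y^2,0,0)^T$ by an $8\times8$ integer
matrix $M_\iota$. Let $v=\mathbf 1_1$ and
$u=(-1,0,0,2,-4,2,0,0)^T$. For $\omega=\iota_1\dots\iota_r$,
\begin{equation}\label{eq:pcp}
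u^TM_{\iota_r}\cdots M_{\iota_1}v=2([P_\omega]-[Q_\omega])^2-1 .
\end{equation}
This equals $-1$ if $\omega$ is a solution, and is at least $1$
otherwise.

\emph{Frames.} Call the even times and the odd times the two
\emph{lanes}. Given the data, the noise in the two lanes will be
independent. Fix a lane and number its samples consecutively by $l$.
If sample $l$ occurs at time $k$, its transition indicator is
$t_l=|a_k-a_{k-2}|$ and its \emph{control bit} is $a'_l=a_{k-1}$. The
signal in each lane is that of a dicode channel.

There are eight binary words $x$ of length four that do not contain
$11$. The corresponding words $110x0$ are the \emph{keys}, numbered
$\iota=1,\dots,8$. A key contains $11$ only at its start and ends in
$0$, so two occurrences of keys cannot overlap. If
$a'_{l-7}\dots a'_l$ is key $\iota$, then samples $l+1,\dots,l+8$ form a
block, called a \emph{frame} with label $\iota$. All other samples are
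singles. A sample is \emph{exposed} if it and its two neighbors in the
lane are singles.

\emph{Noise.} The rational numbers $0<\beta_0<\beta_1<1$ are chosen
below. Compute a rational $\eta\in(0,\beta_0]$ such that $\eta u$ and
all $\eta M_\iota$ have norm at most $\beta_0$. In each lane let
$\tilde n$ be the block chain with the following links.
\begin{center}
\begin{tabular}{lll}
\hline
Block & Previous block & Link $G$\\
\hline
single $l$ & single & $\beta_{t_l}$\\
frame $\iota$ & single & $\eta M_\iota v$\\
frame $\iota$ & frame & $\eta M_\iota$\\
single & frame & $\eta u^T$\\
\hline
\end{tabular}
\end{center}
The innovation covariance of a block is $\Id-GG^T$. Put
$\vartheta=1-\epsilon/2$. Let $n_l=\tilde n_l$ if $l$ is exposed, and
$n_l=\vartheta\tilde n_l$ otherwise.

This noise fits the model of Section~\ref{sec:model}. The conditional
law of a sample given the past involves only its own block and the
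previous one. These lie within $15$ steps in the lane, so $L=30$
suffices. The two blocks, the link between them and their scale
factors are determined by $t_l$ and $a'_{l-23},\dots,a'_l$, so $I=47$
suffices. The prediction coefficients and variances are obtained by
rational linear algebra.

Every link has norm at most $\beta_1$. Summing over block diagonals,
\[
\|\Cov(\tilde n)-\Id\|\le\frac{2\beta_1}{1-\beta_1}=R_1-1,
\]
where $R_1=(1+\beta_1)/(1-\beta_1)$. As $\beta_1\to0$, therefore, the
prediction coefficients tend to zero and the prediction variances of
$\tilde n$ tend to one, uniformly in the instance. Also $R_1\to1$ and
$d_*^2\to2$, with $d_*$ as in Section~\ref{sec:dicode}. Fix
$\beta_0<\beta_1$, depending only on $\epsilon$, so small that
$\|\bar b\|_1\le\epsilon$, $|\sigma-1|\le\epsilon$ and
\begin{equation}\label{eq:gap}
d_*^2<(1+\vartheta^{-2})/R_1<3/R_1 .
\end{equation}
The channel is stable because $\epsilon<1$.

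\subsection{Proof of Theorem~\ref{th:pcp}}
The covariances of $n$ and $\tilde n$ have norm at most $R_1$. If
$\|\delta\|^2\ge3$, then $d^2\ge3/R_1\ge d_*^2+\gamma$ by
(\ref{eq:gap}).

A lane that contains an error contributes at least two to
$\|\delta\|^2$, with equality only for a run. So it remains to consider
a run on samples $i,\dots,j-1$ of one lane, with no error in the other.
Since $K_\rho$ does not couple the lanes, $d$ can be computed within
the lane of the run. The control bits of this lane are the same under
both hypotheses, and hence so are its blocks and scale factors.
Dividing by the scale factors replaces $n$ by $\tilde n$ and leaves $d$
unchanged. There are three cases.

If $i$ or $j$ is not exposed, the rescaled $\delta$ has squared norm at
least $1+\vartheta^{-2}$. Then $d^2\ge d_*^2+\gamma$ by (\ref{eq:gap}).

If both are exposed and $j=i+1$, the likelihood ratio depends only on
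samples $i-1,\dots,i+2$. These have the same two laws as in
(\ref{eq:dicode}), so $d^2\ge d_*^2+\gamma$ by Lemma~\ref{lem:runs}.

If both are exposed and $j\ge i+2$, then Lemma~\ref{lem:ends} applies.
The correlation $g$ is the product of the links from $i$ to $j-1$.
There are between $(w-1)/8$ and $w-1$ of them. Each has norm at most
$\beta_0$, because $t_l=0$ inside the run. Hence
\begin{equation}\label{eq:g}
|g|\le\min\{\beta_0,\ \beta_0^{(w-1)/8}\}.
\end{equation}
A link between singles contributes the factor $\beta_0$ to $g$. A
maximal string of $r$ consecutive frames with label word $\omega$
contributes $\eta^{r+1}$ times the number in (\ref{eq:pcp}).

(a) If there is no solution, then $g\ge\eta^w$ in the third case. So
every pair has $d^2\ge d_*^2+c\eta^w$. Long shifts with zero control
bits show that $\dm=d_*$. Events of weight at most
$\log s/(2\log(1/\eta))$ have $d^2\ge d_*^2+c/\sqrt s$. By
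Lemma~\ref{lem:count} their total rate is at most
$Ce^{-c\sqrt s}e^{-sd_*^2/8}$, which is $o(P_E)$ by
Theorem~\ref{th:gen}(a). Hence $\Lambda\ge c\log s$. The upper bound is
in Theorem~\ref{th:gen}(a).

(b) Let $\omega$ be a solution. Choose control bits consisting of the
keys of $\omega$ in succession, surrounded by zeros. Take a shift with
$\beta'=\beta_0$ whose ends lie on opposite sides of the resulting
frames. Then $g<0$, and $g\to0$ as the ends move away. By
Lemma~\ref{lem:ends}(ii), $\dm<d_*$.

Put $D=(\dm^2+d_*^2)/2$. A pair with $d^2<D$ must be a shift from the
third case with $g\le-c$, by Lemma~\ref{lem:ends}(i) and (iii). By
(\ref{eq:g}) its weight is at most some constant $w_0$. By
Lemma~\ref{lem:count}, heavier events contribute $O(e^{-sD/8})$ to
$P_b$. This is $o(P_E)$ by Theorem~\ref{th:gen}(a), so
$\Lambda\le w_0+o(1)$.

For weights up to $w_0$ the pair $(g,\beta')$ takes finitely many
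values, so $\dm$ is attained. An event that attains it has $g<0$. Its
run therefore contains a string of frames whose labels form a solution.
\hfill$\blacksquare$

\begin{corollary}\label{cor}
Fix $\epsilon$, and consider the channels produced in
Theorem~\ref{th:pcp}.
\begin{enumerate}
\item It is undecidable whether $\Lambda$ is bounded, and whether
$\dm^2<d_*^2$.
\item Among the channels on which $\dm$ is attained, the length of the
shortest event attaining it is not bounded by any computable function
of the channel parameters.
\item No algorithm produces, for each channel, a finite graph with
exactly specified algebraic branch lengths in which the shortest path
between two given nodes has length $\dm^2$.
\end{enumerate}
\end{corollary}
\begin{pf}
Each would decide PCP. For the first claim this is immediate. A bound
as in the second would bound the length of a shortest solution. A graph
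as in the third would allow $\dm^2$ to be compared with $d_*^2$.
\end{pf}

\section{Conclusions and future work}\label{sec:concl}
For stable channels with linear ISI, the fixed filter assumed in
\cite{krs} has consequences for the detector and not only for its
analysis. With a fixed filter, bursts have bounded mean length and a
finite search gives the exact error exponent. Without it, bursts can
grow logarithmically and no faster, and no algorithm can tell in
general whether they do.

These results are asymptotic, and we report no simulations. For
$\beta_0=0.5$ and $\beta_1=0.9$, Theorem~\ref{th:dicode} gives
$P_b\asymp(\log s)s^{-3/2}e^{-39s/68}$, and the bursts eventually gain
one bit for every 3~dB. Since $c_1\approx0.22$ is small compared with
$d_*^2\approx4.6$, we expect this growth to begin only at error rates
far below those that can be simulated. Also, Corollary~\ref{cor}
concerns exact comparisons and does not rule out approximation. The
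proof of Theorem~\ref{th:gen}(a) shows that events of length
$O(\log(1/\varepsilon))$ come within $\varepsilon$ of $\dm^2$.

We have not tried to minimize $I$ and $L$ in Theorem~\ref{th:pcp}. It
remains open whether boundedness of the bursts is decidable for first
order noise, or for the dicode channel with noise of arbitrary order.

\appendix
\begin{pf}[Proof of Lemma~\ref{lem:gauss}]
Taking $\rho=1/2$ in (\ref{eq:d}) gives $d^2\ge\|\delta\|^2/A$. Since
also $d^2\le4\rho(1-\rho)A\|\delta\|^2$ at the maximizing $\rho$, that
$\rho$ is bounded away from $0$ and $1$. Fix it, and put
$x=K_\rho^{-1}\delta$. The derivative in (\ref{eq:d}) vanishes, which
gives
\[
\rho^2x^T\Sigma x=(1-\rho)^2x^T\hat\Sigma x=d^2/4 .
\]
Let the means be $\sqrt s\,y$ and $\sqrt s\,\hat y$, with
$\delta=y-\hat y$, and put
\[
z_*=y-\rho\Sigma x=\hat y+(1-\rho)\hat\Sigma x .
\]
At the point $z=\sqrt s\,z_*+v$ the two densities are
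\begin{align*}
f&=e^{-sd^2/8}\,e^{\rho\sqrt s\,x^Tv}f_0(v),\\
\hat f&=e^{-sd^2/8}\,e^{-(1-\rho)\sqrt s\,x^Tv}\hat f_0(v),
\end{align*}
where $f_0,\hat f_0$ are the centered densities. By H\"older's
inequality,
\[
\Omega\le\int f^{1-\rho}\hat f^\rho
=e^{-sd^2/8}\int f_0^{1-\rho}\hat f_0^\rho\le e^{-sd^2/8}.
\]

For the last claim, note that $d$ and $\Omega$ are invariant under
invertible linear maps. Make $\Sigma=\Id$ and $\hat\Sigma$ diagonal,
which replaces $A$ by $A^2$. At most $r$ diagonal entries differ from
one. Rotate the remaining coordinates so that $\delta$ is nonzero in at
most one of them. All but at most $r+1$ coordinates now have the same
law under both hypotheses, and we integrate them out.

In the reduced space $\|x\|$ is bounded above and below in terms of
$A$. Let $v_1$ be the component of $v$ along $x$. The formulas for $f$
and $\hat f$ show that $e^{sd^2/8}\min(f,\hat f)$ lies between
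\[
C^{-r-1}e^{-C\sqrt s|v_1|-C\|v\|^2}\ \text{ and }\
C^{r+1}e^{-c\sqrt s|v_1|-c\|v\|^2}.
\]
Integrate the upper bound over all $v$. Integrate the lower bound over
the box on which $|v_1|\le s^{-1/2}$ and the other components are at
most one in magnitude. Both integrals are $s^{-1/2}$ up to a factor
$C^{r+1}$.
\end{pf}

\end{document}
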